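# How Much Is Unverified Synthetic Data Worth in Adversarial Training? A Square Law for Certifying Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can make distributionally robust adversarial training less conservative, but the existing guarantees need a trusted bound on the generator's error. We ask what remains without such a bound. We study the logistic loss, $\ell_p$ attacks of radius at most one, bounded features in dimension $n\ge8$, and bounded 1-Lipschitz classifiers. A procedure must return a classifier and a bound on its excess adversarial risk, and the bound must be valid however wrong the generator is.

We prove a square law. When the generator happens to be exact, $N$ real samples give the same minimax bound, up to constants, as $N^2$ real samples give on their own. For a Euclidean attack of fixed positive radius, the rate improves from $N^{-2/(n+1)}$ to $N^{-4/(n+1)}$. In contrast, valid intersections of Wasserstein balls around the real sample and the generator cannot beat $N^{-2/n}$ in the worst case. Our procedure uses $N^5$ synthetic samples. An inexact generator adds a term of order the square root of its $\chi^2$-divergence, which need not be known.

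## 1 Introduction

Generated data is now a standard ingredient of adversarial training (Gowal et al., 2021; Sehwag et al., 2022). Anonymous (n.d.) and Selvi et al. (2024) use it within distributionally robust optimization (DRO). They intersect a Wasserstein ball around the real sample with a second ball around the synthetic sample, and train against the worst distribution in the intersection. Their statistical guarantee assumes a known bound on the distance between the generator and the true distribution. Anonymous (n.d.) calls this assumption unrealistic, suggests an extension to neural networks, and asks whether stronger attacks in themselves favor synthetic data.

Without the assumption, the outlook seems poor. Rychener et al. (2024) find that a frequentist who knows nothing about such distances gains nothing from auxiliary data in their multi-source DRO model. One can always train on synthetic data and estimate the resulting risk on real data. This does not reveal whether a much better classifier was missed.

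We therefore ask: *how much can unverified synthetic data help to certify that a robust classifier is nearly optimal?* We answer this for bounded Lipschitz classifiers, a class that includes Lipschitz-constrained networks of any size. Under Assumption 1 below, our contributions are as follows (cf. Table 1).

- We find the minimax certificate without synthetic data, which serves as the benchmark (Proposition 1).
- We construct an ambiguity set that is valid for every generator. With an accurate generator, its certificate matches the benchmark at $N^2$ real samples (Theorem 1).
- We prove that no procedure improves on this, uniformly in the attack radius (Theorem 2).
- We prove that intersecting Wasserstein balls is polynomially suboptimal for $1<p<\infty$ and a fixed positive attack radius (Theorem 3).

| Attack | Real data only | Wasserstein intersection (lower bound) | Best procedure with synthetic data |
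|---|---|---|---|
| $p\in\{1,\infty\}$ | $N^{-1/n}$ | $N^{-2/n}$ | $N^{-2/n}$ |
| $1<p\le2$ | $N^{-p/(n+p-1)}$ | $N^{-2/n}$ | $N^{-2p/(n+p-1)}$ |
| $2\le p<\infty$ | $N^{-2/(n+1)}$ | $N^{-2/n}$ | $N^{-4/(n+1)}$ |

Table 1: *Worst-case certified excess risk at a fixed positive attack radius. In the last two columns the generator is exact, but the procedure may not assume so.*

The main idea is to let the synthetic data choose the shape of the ambiguity set as well as its center. The optimal attack on the synthetic data pairs points of opposite labels. We show that these pairs line up along thin plates. The real data then only has to confirm the mass of each plate, and confirming $k$ masses takes about $\sqrt k$ samples.

## 2 Problem setting and preliminaries

Instances are $\xi=(x,y)\in\Xi:=[-2,2]^n\times\{-1,+1\}$, and $\|\cdot\|$ is the $\ell_p$ norm. We observe $N\ge2$ i.i.d. samples from $\mathbb P^0$, with empirical distribution $\mathbb P_N$. Independently, we draw $\widehat N$ i.i.d. samples from a generator $\widehat{\mathbb P}$.

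**Assumption 1.** *We have $n\ge8$, $p\in[1,\infty]$, attack radius $\alpha\in[0,1]$ and error level $\eta\in(0,1/4]$. The distributions $\mathbb P^0$ and $\widehat{\mathbb P}$ on $\Xi$ are arbitrary.*

This assumption holds throughout. Unless stated otherwise, constants depend only on $n$, $p$ and $\eta$. In particular, they do not depend on $\alpha$.

**Adversarial risk** Let $\mathcal H$ be the set of 1-Lipschitz functions $h:\mathbb R^n\to[-1,1]$, and let $L(s)=\log(1+e^{-s})$. The adversarial margin, risk and excess risk are
$$m_h(x,y)=\min_{\|z\|\le\alpha}y\,h(x+z),\qquad R_{\mathbb Q}(h)=\mathbb E_{\mathbb Q}[L(m_h)],\qquad \mathcal E_{\mathbb Q}(h)=R_{\mathbb Q}(h)-\min_{\mathcal H}R_{\mathbb Q}.$$
The margin is 1-Lipschitz in $x$, and $\mathcal E_{\mathbb Q}(h)\le1$.

**Definition 1.** *A procedure maps the data to a classifier $\hat h\in\mathcal H$ and a certificate $U\ge0$. It is* valid *if, for all $\mathbb P^0$ and $\widehat{\mathbb P}$, we have $\mathcal E_{\mathbb P^0}(\hat h)\le U$ with probability at least $1-\eta$.*

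**Ambiguity sets** Any random set $\mathfrak A$ that contains $\mathbb P^0$ with probability at least $1-\eta$ gives the valid certificate $\sup_{\mathbb Q\in\mathfrak A}\mathcal E_{\mathbb Q}(\hat h)$. We write $\mathrm W$ for the type-1 Wasserstein distance with ground metric $\|x-x'\|_q+\kappa\mathbb 1[y\ne y']$, where $q\ge1$ and $\kappa>0$. The ball of radius $\varepsilon$ around $\mathbb P$ is $\mathfrak B_\varepsilon(\mathbb P)$.

**The rate function** Put $r=\min\{p,2\}$ for $p<\infty$, and $r=1$ for $p=\infty$. Define
$$\omega(s)=\max\{s,\ s^{1/r}\alpha^{1-1/r}\},\qquad v(s)=s\,\omega(s)^{n-1},\qquad \gamma=1+\frac{n-1}{r}.$$
Thus $v(s)$ is the volume of a plate of thickness $s$ and width $\omega(s)$. Let $\tau(N)$ solve $v(\tau)=1/N$, that is,
$$\tau(N)=\min\{N^{-1/n},\ (\alpha^{n-\gamma}N)^{-1/\gamma}\}.$$
We use repeatedly that $\gamma\ge(n+1)/2>4$ and that $v(\lambda s)\ge\lambda^\gamma v(s)$ for $\lambda\ge1$.

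## 3 Certified adversarial training without synthetic data

**Proposition 1.** *(i) For every $\mathbb P^0$, we have $\mathbb E\sup_{h\in\mathcal H}|R_{\mathbb P_N}(h)-R_{\mathbb P^0}(h)|\lesssim\tau(N)$. Hence adversarial training on $\mathbb P_N$ with $U=C\tau(N)$ is valid.*

*(ii) Every valid procedure that uses only the real sample has $\sup_{\mathbb P^0}\mathbb E[U]\gtrsim\tau(N)$.*

## 4 Reducing conservatism with unverified synthetic data

**Theorem 1.** *For $\widehat N\ge N^5$, there is a valid procedure such that, for all $\mathbb P^0$ and $\widehat{\mathbb P}$,*
$$\mathbb E[U]\lesssim\tau(N^2)+\sqrt{\chi^2(\mathbb P^0\,\|\,\widehat{\mathbb P})}.$$

The procedure is not given the divergence. One can also run it alongside Proposition 1, each at level $\eta/2$, and keep the output with the smaller certificate. A poor generator then costs only a constant factor.

We now describe the procedure. Set $t=C_0\tau(N^2)$ for a large constant $C_0$. If $t>1$, return $\hat h=0$ and $U=1$. Otherwise put $s_j=2^jt$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge1$.

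**Training on the synthetic data** Round all features to a grid $G\subset[-2,2]^n$ of mesh at most $t$. There are $M=2|G|\lesssim t^{-n}$ rounded instances. Define
$$\mathbb S(\xi)=\frac{1+\#\{\text{synthetic samples rounded to }\xi\}}{\widehat N+M}.$$
Smooth the norm near the origin, and define a pairing cost:
$$g(z)=\begin{cases}\|z\|,&\|z\|\ge\alpha,\\ (\|z\|^2+\alpha^2)/(2\alpha),&\|z\|<\alpha,\end{cases}\qquad c(z)=(g(z)-2\alpha)_++t\,g(z).$$
The first term of $c(x-x')$ is the distance between the attack balls around $x$ and $x'$. The second term breaks ties, and is at most some $t_0\lesssim t$ on $G-G$. Solve the following convex program, whose size is polynomial in $N$:
$$\begin{array}{ll}\text{minimize}&\sum_\xi\mathbb S(\xi)L(m(\xi))\\ \text{subject to}&m(x,+1)+m(x',-1)\le c(x-x')\quad\forall x,x'\in G,\\ &m(\xi)\le1\quad\forall\xi.\end{array}\tag{Train}$$
Let $m^\star$ be its solution, and let $\pi(x,x')\ge0$ be optimal multipliers of the pair constraints. The classifier is the clipping to $[-1,1]$ of
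$$a\mapsto\max_{x\in G}\{m^\star(x,+1)-t_0-(\|a-x\|-\alpha)_+\}.$$
We call it $\hat h$. It does not depend on the real sample.

**The shape of the optimal attack** Let $\Gamma$ be the set of pairs $u=(x,x')$ with $\pi(u)>0$. The cost of exchanging partners between two pairs is
$$\mathrm{sw}(u_1,u_2)=c(x_1-x_2')+c(x_2-x_1')-c(x_1-x_1')-c(x_2-x_2').$$

**Lemma 1.** *There are partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\Gamma$, each refining the next, with $|\mathcal P_j|\lesssim1/v(s_j)$. Any two pairs in the same cell of $\mathcal P_j$ satisfy $\mathrm{sw}(u_1,u_2)\lesssim s_j$.*

This is the geometric core of the paper, and it needs no regularity of the data. For a fixed Euclidean attack it uses about $s^{-(n+1)/2}$ cells at scale $s$, where a grid uses $s^{-n}$.

For $A\in\mathcal P_j$, define nonnegative functions of a rounded instance:
$$f_{A,+}(x,y)=\frac{\mathbb 1[y=+1]}{\mathbb S(x,y)}\sum_{x':(x,x')\in A}\pi(x,x'),\qquad f_{A,-}(x',y)=\frac{\mathbb 1[y=-1]}{\mathbb S(x',y)}\sum_{x:(x,x')\in A}\pi(x,x').$$
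Index these $k_j=2|\mathcal P_j|$ functions by $B$, and put
$$\nu_B=\mathbb E_{\mathbb S}f_B+\frac1{k_j},\qquad\Phi_j=\left(\frac{f_B-\mathbb E_{\mathbb S}f_B}{\sqrt{\nu_B}}\right)_B,\qquad\theta_j(\mathbb Q)=\|\mathbb E_{\mathbb Q}\Phi_j\|_2^2.$$

**Lemma 2.** *There is a constant $C_1$ such that every distribution $\mathbb Q$ on $\Xi$ satisfies*
$$\mathcal E_{\mathbb Q}(\hat h)\le C_1\Big(t+\sum_{j=0}^Js_j\sqrt{\theta_j(\mathbb Q)}\Big).$$

**Setting the radii with real data** Take two disjoint groups of $N'=\lfloor N/2\rfloor$ real samples. Let $T_j$ be the inner product of the two group averages of $\Phi_j$. By Lemma 1, we can fix $C_0$ so that
$$\sqrt{k_j}/N'\le b_j:=2^{-\gamma j/2}\quad\text{for all }j.$$
With $\lambda_j=(64(j+1)^2/\eta)^2$, define the radii $\varepsilon_j=(2T_j+\lambda_jb_j)_+$.

**Lemma 3.** *Conditionally on any synthetic sample,*
$$\Pr[\theta_j(\mathbb P^0)>\varepsilon_j]\le\frac{\eta}{2(j+1)^2},\qquad\mathbb E[\varepsilon_j]\lesssim\theta_j(\mathbb P^0)+\lambda_jb_j.$$

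The ambiguity set and the certificate are
$$\mathfrak A=\{\mathbb Q:\theta_j(\mathbb Q)\le\varepsilon_j\text{ for all }j\},\qquad U=C_1\Big(t+\sum_{j=0}^Js_j\sqrt{\varepsilon_j}\Big).$$
The set $\mathfrak A$ is convex. Its center and shape come from the synthetic data, and its radii come from the real data.

## 5 Lower bounds

Both lower bounds use one distribution $\mathbb P^\star$, which depends only on $n$, $p$ and $\alpha$. It is a logistic model whose two classes have been moved apart by $2\alpha$.

**Theorem 2.** *Every valid procedure, even one that knows $\widehat{\mathbb P}$ exactly, has $\mathbb E[U]\gtrsim\tau(N^2)$ when $\mathbb P^0=\widehat{\mathbb P}=\mathbb P^\star$.*

Let $\mathcal C_{\rm real}(N)$ be the infimum of $\sup_{\mathbb P^0}\mathbb E[U]$ over valid procedures without synthetic data. Define $\mathcal C_{\rm syn}(N)$ in the same way for valid procedures with unlimited synthetic data, evaluating $\mathbb E[U]$ at $\widehat{\mathbb P}=\mathbb P^0$. Proposition 1 and Theorems 1 and 2 give the square law.

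**Corollary 1.** *Uniformly in $\alpha\in[0,1]$, we have $\mathcal C_{\rm syn}(N)\asymp\mathcal C_{\rm real}(N^2)\asymp\tau(N^2)$.*

In this minimax sense, a stronger attack does not change the worth of synthetic data. It does change the ambiguity set needed to realize that worth.

**Theorem 3.** *Fix $1<p<\infty$ and $\alpha\in(0,1]$. Let $\mathfrak A_{\rm W}=\mathfrak B_\varepsilon(\mathbb P_N)\cap\mathfrak B_{\hat\varepsilon}(\widehat{\mathbb P})$, with radii that may depend on the real sample and on $\widehat{\mathbb P}$. Suppose that $\Pr[\mathbb P^0\in\mathfrak A_{\rm W}]\ge1-\eta$ for all $\mathbb P^0$ and $\widehat{\mathbb P}$. If $\mathbb P^0=\widehat{\mathbb P}=\mathbb P^\star$ and $N$ is large, then with probability at least $0.4$,*
$$\inf_{h\in\mathcal H}\ \sup_{\mathbb Q\in\mathfrak A_{\rm W}}\mathcal E_{\mathbb Q}(h)\gtrsim N^{-2/n}.$$
*The constants here may also depend on $\alpha$, $q$ and $\kappa$.*

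For Euclidean attacks, the intersection therefore turns $N$ real samples into at most order $N^{1+1/n}$, against $N^2$ for Theorem 1.

## 6 Related work

Intersections of Wasserstein balls are studied by Taskesen et al. (2021), Anonymous (n.d.), Selvi et al. (2024) and Rychener et al. (2024). Tao et al. (2026) use real data to test whether a synthetic dataset improves a trained model. Our certificate instead compares the trained model with every member of $\mathcal H$.

Definition 1 is a non-interactive form of PAC verification (Goldwasser et al., 2021). That work exhibits one class with a quadratic saving and another with essentially none, so a square law is not automatic. Mutreja & Shafer (2023) prove a square-root lower bound in the VC dimension and match it for unions of intervals. The plan of checking an untrusted description by an identity test comes from this literature and from Chiesa & Gur (2018). Our contribution is the reduction in Lemmas 1 and 2, which identifies what must be tested under attack.

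Lemma 3 adapts $\chi^2$ testing (Acharya et al., 2015) and the construction of confidence sets by distance estimation (Robins & van der Vaart, 2006). Multiscale tests for transport distances appear in Do Ba et al. (2011). The random-sign method in our lower bounds is classical (e.g., Paninski, 2008).

The link between adversarial risk and transport between the classes is due to Bhagoji et al. (2019) and Pydi & Jog (2020). The alignment step in Lemma 1 is related to the regularity of transport rays (Caffarelli et al., 2002) and of optimal plans (McCann et al., 2012). Proposition 1 is in the spirit of the fast rates for smooth transport costs (Chizat et al., 2020; Manole & Niles-Weed, 2021). With real data alone, Jog (2020) bounds the sample complexity of estimating robust risk, and Zhang et al. (2026) obtain minimax rates under smoothness and margin conditions.

## 7 Conclusion

For bounded Lipschitz classifiers under Assumption 1, an accurate but unverified generator squares the effective number of real samples. For $1<p<\infty$, Wasserstein intersections miss part of this gain, while an ambiguity set aligned with the optimal synthetic attack attains it.

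The rates are nonparametric, and their constants depend on the dimension. They say nothing new about linear models. The full gain is guaranteed when $\chi^2(\mathbb P^0\|\widehat{\mathbb P})\lesssim\tau(N^2)^2$, and we do not claim that this condition is necessary. We also leave open whether about $N^2$ synthetic samples suffice.

# Supplementary Materials

## A Notation and auxiliary facts

The dual norm is $\|\cdot\|_*$. The constants $C$ and $c'$ may change between occurrences. Empty sums are zero, which covers the case $\Gamma=\emptyset$.

**Smoothness** The function $g$ is convex and 1-Lipschitz. It satisfies $g(z)\ge\|z\|$, and $g(z)\le\alpha$ when $\|z\|\le\alpha$. Fix a subgradient $e(z)$ at each $z$, so that $\|e(z)\|_*\le1$. For all $s,\lambda>0$,
$$g(z+d)\le g(z)+e(z)\cdot d+C(\lambda+\lambda^2)s\qquad\text{if }\|d\|\le\lambda\omega(s).\tag{1}$$

If $\omega(s)=s$, this follows from the Lipschitz property. Otherwise $1<p<\infty$, $\alpha>0$ and $\omega(s)^r=s\alpha^{r-1}$. In that case
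$$e(z)_i=\min\{1,\|z\|/\alpha\}\,\operatorname{sgn}(z_i)\,(|z_i|/\|z\|)^{p-1}.$$
The map $a\mapsto\operatorname{sgn}(a)|a|^{p-1}$ is $(r-1)$-Hölder on $[-1,1]$, which gives $\|e(z)-e(z')\|_*\lesssim(\|z-z'\|/\alpha)^{r-1}$. The Taylor remainder is therefore $O(\alpha^{1-r}\|d\|^r)=O(\lambda^rs)$, proving (1).

**Plates** The symmetric set
$$\Pi_s(z)=\{d:\|d\|\le\omega(s),\ |e(z)\cdot d|\le s\}$$
has volume $\gtrsim v(s)$, because $\|e(z)\|_*\le1$ and $s\le\omega(s)$.

**Optimality conditions** Problem (Train) has a minimizer, since $\mathbb S>0$ and $L(s)\to\infty$ as $s\to-\infty$. Its constraints are linear, so multipliers exist. Let $\bar\pi(\xi)$ be the total multiplier of the pair constraints involving $\xi$. Then
$$-\mathbb S(\xi)L'(m^\star(\xi))=\bar\pi(\xi)+\rho(\xi),\tag{2}$$
where $\rho\ge0$ vanishes unless $m^\star(\xi)=1$. We record three consequences.

- Since $-L'>0$, every variable occurs in an active constraint. Hence $-1\le m^\star\le1$.
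- Since $-L'\le1$, we have $\sum_Bf_B=\bar\pi/\mathbb S\le1$ at each level $j$.
- Pairs in $\Gamma$ have active constraints. Thus $\mathrm{sw}(u_1,u_2)$ is the sum of the slacks of the constraints for $(x_1,x_2')$ and $(x_2,x_1')$. This gives
$$0\le c(x_1-x_2')-m^\star(x_1,+1)-m^\star(x_2',-1)\le\mathrm{sw}(u_1,u_2).\tag{3}$$

## B Proofs

### B.1 Proof of Lemma 1

For a pair $u=(x,x')$, write $w=(x+x')/2$, $z=x-x'$ and $e=e(z)$. Its plate at scale $s$ is $w+\Pi_s(z)$. Note that $c=\phi\circ g$, where $\phi(a)=(a-2\alpha)_++ta$ is convex, strictly increasing and 2-Lipschitz.

*Step 1: an exchange inequality.* Consider two pairs with $w_1-w_2=d_1+d_2$, where $\|d_i\|\lesssim\omega(s)$ and $|e_i\cdot d_i|\lesssim s$. For any vector $b$, the exchanged differences $x_1-x_2'$ and $x_2-x_1'$ equal
$$z_\pm=\tfrac12(z_1\pm2d_1-b)+\tfrac12(z_2\pm2d_2+b).$$
If $\|b\|\le\omega(s)$, convexity and (1) give
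$$g(z_\pm)\le\tfrac12(g(z_1)+g(z_2))-\tfrac12(e_1-e_2)\cdot b+Cs.\tag{4}$$
Taking $b=0$ and applying $\phi$ shows that $\mathrm{sw}(u_1,u_2)\lesssim s$.

*Step 2: plates that meet are aligned.* Suppose that the plates of $u_1,u_2\in\Gamma$ meet at scale $s$. Then Step 1 applies, and we claim that
$$\|e_1-e_2\|_*\lesssim s/\omega(s).\tag{5}$$
Choose $b$ with $\|b\|\le\omega(s)$ and $(e_1-e_2)\cdot b=\omega(s)\|e_1-e_2\|_*$. If this number exceeded $2Cs$, then (4) would put both $g(z_\pm)$ strictly below $\frac12(g(z_1)+g(z_2))$. Strict monotonicity and convexity of $\phi$ would give $\mathrm{sw}(u_1,u_2)<0$, contradicting (3).

*Step 3: the partitions.* For each $j$, choose a maximal set $\Gamma_j\subseteq\Gamma$ whose plates at scale $s_j$ are disjoint. All plates lie in $[-4,4]^n$, so $|\Gamma_j|\lesssim1/v(s_j)$. Let $F_j$ send each pair to a member of $\Gamma_j$ whose plate meets its own at scale $s_j$. Let $\mathcal P_j$ consist of the nonempty fibers of $F_j\circ\dots\circ F_0$. These partitions are nested and have the required sizes.

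*Step 4: exchanges within a cell.* Fix $u$, and set $u^{(-1)}=u$ and $u^{(i)}=F_i(u^{(i-1)})$. By (5),
$$\|e^{(i)}-e\|_*\lesssim\min\Big\{1,\sum_{l\le i}\frac{s_l}{\omega(s_l)}\Big\}\lesssim\frac{s_i}{\omega(s_i)}.$$
The last step holds because either $s_i/\omega(s_i)=1$, or $r>1$ and the summands $(s_l/\alpha)^{1-1/r}$ grow geometrically.

The increment $w^{(i)}-w^{(i-1)}$ lies in $\Pi_{s_i}(z^{(i)})+\Pi_{s_i}(z^{(i-1)})$. Its norm is thus at most $2\omega(s_i)$. By the last display, its inner product with $e$ is $O(s_i)$. Since $\omega(2s)\ge\sqrt2\,\omega(s)$, summing over $i\le j$ gives
$$\|w-w^{(j)}\|\lesssim\omega(s_j),\qquad|e\cdot(w-w^{(j)})|\lesssim s_j.$$
Two pairs in one cell of $\mathcal P_j$ share $w^{(j)}$. Step 1, with $d_1=w_1-w^{(j)}$ and $d_2=w^{(j)}-w_2$, gives $\mathrm{sw}(u_1,u_2)\lesssim s_j$. □

### B.2 Proof of Lemma 2

Rounding changes every risk by $O(t)$, so we may assume that $\mathbb Q$ lives on the grid.

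First, $m_{\hat h}\ge m^\star-t_0$. For positive labels this is immediate from the definition of $\hat h$. For a negative instance $(x',-1)$, let $\|a-x'\|\le\alpha$. Every $x\in G$ satisfies
$$(\|a-x\|-\alpha)_+\ge c(x-x')-t_0\ge m^\star(x,+1)+m^\star(x',-1)-t_0.$$
Hence $\hat h(a)\le-m^\star(x',-1)$. It follows that $R_{\mathbb Q}(\hat h)\le\mathbb E_{\mathbb Q}L(m^\star)+t_0$.

Now take any $h\in\mathcal H$. Evaluating $h$ at the closest points of two attack balls shows that $m_h$ is feasible for (Train). Put $\delta=m_h-m^\star$. Then $|\delta|\le2$, and $\delta\le0$ wherever $\rho>0$. Convexity of $L$ and (2) give
$$\mathbb E_{\mathbb Q}[L(m^\star)-L(m_h)]\le\sum_\xi\frac{\mathbb Q(\xi)}{\mathbb S(\xi)}\bar\pi(\xi)\delta(\xi)=\sum_{u=(x,x')\in\Gamma}\big[\pi^+(u)\delta(x,+1)+\pi^-(u)\delta(x',-1)\big],\tag{6}$$
where
$$\pi^+(u)=\pi(u)\frac{\mathbb Q(x,+1)}{\mathbb S(x,+1)},\qquad\pi^-(u)=\pi(u)\frac{\mathbb Q(x',-1)}{\mathbb S(x',-1)}.$$
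Both measures have mass at most one. By (3) and the feasibility of $m_h$,
$$\delta(x_1,+1)+\delta(x_2',-1)\le\mathrm{sw}(u_1,u_2)\qquad\text{for all }u_1,u_2\in\Gamma.\tag{7}$$

Couple as much of $\pi^+$ with $\pi^-$ as possible inside each cell of $\mathcal P_0$. Couple the remainders inside the cells of $\mathcal P_1$, and continue upward. As the partitions are nested, the mass left after level $j$ is
$$I_j=\sum_{A\in\mathcal P_j}|\pi^+(A)-\pi^-(A)|.$$
By (7) and Lemma 1, mass coupled at level $j$ contributes at most $Cs_j$ per unit to (6). The final remainder contributes at most $2I_J$. So (6) is at most $C(t+\sum_js_jI_j)$.

Finally, $\pi^\pm(A)=\mathbb E_{\mathbb Q}f_{A,\pm}$, while $\mathbb E_{\mathbb S}f_{A,+}=\mathbb E_{\mathbb S}f_{A,-}=\pi(A)$. Since $\sum_B\nu_B\le2$, Cauchy–Schwarz gives
$$I_j\le\sum_B|\mathbb E_{\mathbb Q}f_B-\mathbb E_{\mathbb S}f_B|\le\sqrt{2\theta_j(\mathbb Q)}.\qquad\square$$

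### B.3 Proof of Lemma 3

Drop the index $j$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\Phi$ under $\mathbb P^0$, and put $\theta=\|\mu\|_2^2$. Then
$$\mathbb E T=\theta,\qquad\operatorname{Var}T=\frac{2\mu^\top\Sigma\mu}{N'}+\frac{\|\Sigma\|_F^2}{N'^2}.$$
Because $f_B\ge0$ and $\sum_Bf_B\le1$, we have $(\sum_Ba_Bf_B)^2\le\sum_Ba_B^2f_B$ for every vector $a$. Hence $\Sigma\preceq\operatorname{diag}(\mathbb E_{\mathbb P^0}f_B/\nu_B)$. Each entry of this diagonal is at most $1+\sqrt k|\mu_B|$, so $\|\Sigma\|_F\le\sqrt k(1+\sqrt\theta)$.

Put $\Theta=\theta+\lambda b$. Using $\sqrt k/N'\le b\le1$ and $\lambda\ge1$,
$$\operatorname{Var}T\le2\theta b(1+\sqrt\theta)+2b^2(1+\theta)\le4\theta b+2\theta^{3/2}b^{1/2}+2b^2\le8\Theta^2/\sqrt\lambda.$$
The event $\theta>\varepsilon$ implies $T<\theta-\Theta/2$. By Chebyshev's inequality, it has probability at most $32/\sqrt\lambda=\eta/(2(j+1)^2)$. Moreover, $\mathbb E\varepsilon\le2\mathbb E|T|+\lambda b\lesssim\Theta$. □

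### B.4 Proof of Theorem 1

By Lemma 3 and a union bound, $\mathbb P^0\in\mathfrak A$ with probability at least $1-\eta$. Lemma 2 then gives validity.

Let $\bar{\mathbb P}$ be the rounded version of $\mathbb P^0$. By Cauchy–Schwarz,
$$(\mathbb E_{\bar{\mathbb P}}f_B-\mathbb E_{\mathbb S}f_B)^2\le\nu_B\sum_\xi f_B(\xi)\frac{(\bar{\mathbb P}(\xi)-\mathbb S(\xi))^2}{\mathbb S(\xi)}.$$
Dividing by $\nu_B$ and summing gives $\theta_j(\mathbb P^0)\le\chi^2(\bar{\mathbb P}\|\mathbb S)$.

A binomial variable $X$ with parameters $(\widehat N,a)$ satisfies $\mathbb E[1/(1+X)]\le1/(\widehat Na)$. Rounding does not increase $\chi^2$-divergence. Therefore
$$1+\mathbb E\chi^2(\bar{\mathbb P}\|\mathbb S)\le(1+M/\widehat N)\big(1+\chi^2(\mathbb P^0\|\widehat{\mathbb P})\big).$$
Since $t\ge N^{-4/(n+1)}$, we have $t^{-n-2}\le N^5$, and so $M/\widehat N\lesssim t^2$. Lemma 3, Jensen's inequality and $\sum_js_j\le4$ now give
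$$\mathbb E U\lesssim t+\sqrt{\chi^2(\mathbb P^0\|\widehat{\mathbb P})}+t\sum_{j\ge0}(j+1)^22^{j(1-\gamma/4)}.$$
The series converges because $\gamma>4$. □

### B.5 Proof of Proposition 1(i)

We use three standard facts: symmetrization, the contraction inequality, and the bound $\mathbb E\max_{a\in V}\sigma\cdot a\le\max_{a\in V}\|a\|_2\sqrt{2\log|V|}$ for a finite set $V$ and independent uniform signs $\sigma$.

Treat the two labels separately, noting that $\mathcal H=-\mathcal H$. It suffices to prove $\mathbb E\sup_h\sum_i\sigma_im_i\lesssim N\tau(N)$ for at most $N$ fixed points $x_i$, where $m_i=m_h(x_i,+1)$.

*Compression.* Fix $h$ and $s\le2$. Round each $m_i$ down to $\bar m_i\in s\mathbb Z$. For an index set $I$, let
$$h_I(a)=\max_{l\in I}\{\bar m_l-(\|a-x_l\|-\alpha)_+\}\le h(a),$$
with $h_\emptyset=-\infty$. Visit the points in decreasing order of $m_i$. Add $i$ to $I$ if some $a_i$ with $\|a_i-x_i\|\le\alpha$ has $h_I(a_i)<m_i-2s$. At the end, the margins of $h_I$ are within $2s$ of all the $m_i$.

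If $l$ was added before $i$, then $\bar m_l\ge m_i-s$, and so $\|a_i-x_l\|>\alpha+s$. Consequently the sets
$$\{w:\|w-x_i\|\le(\alpha+s)/2,\ \|w-a_i\|\le(\alpha+s)/2\},\qquad i\in I,$$
are disjoint. By (1), each contains $(x_i+a_i)/2+c'\Pi_s(a_i-x_i)$ for a small constant $c'$. They lie in a bounded box, so $|I|\lesssim1/v(s)$.

*Chaining.* In this proof let $s_j=2^jC\tau(N)$, stopping at the first $s_J\ge1$. The claim is trivial if $s_0>1$. Choose $C$ so that $|I|\le K_j:=N2^{-\gamma j}$ at scale $s_j$. Let $V_j$ be the resulting vector of margins of $h_I$, and put $V_{J+1}=0$.

Given $V_{j+1}$, each $\bar m_i$ at scale $s_j$ has at most ten possible values. So $V_j$ has at most $(30N/K_j)^{K_j}$ possible values. The logarithm of the number of sequences $(V_J,\dots,V_j)$ is thus $O((j+1)K_j)$. As $\|V_j-V_{j+1}\|_\infty\lesssim s_j$,
$$\mathbb E\sup_h\sum_i\sigma_im_i\lesssim Ns_0+N\sum_js_j\sqrt{(j+1)2^{-\gamma j}}\lesssim N\tau(N).$$
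Validity of adversarial training follows from Markov's inequality. □

### B.6 A family of hard distributions

*A curved point of the attack set.* There are $z_0$ and $e$ with $\|z_0\|=\|e\|_*=e\cdot z_0=1$ such that
$$1-e\cdot z\gtrsim\|z-z_0\|^r\qquad\text{for }\|z\|\le1.\tag{8}$$
For $p\le2$, take both to be the first basis vector. Then $1-z_1\ge\frac1p\sum_{i\ge2}|z_i|^p$ and $1-z_1\ge\frac12(1-z_1)^p$.

For $p>2$, take $z_0=n^{-1/p}(1,\dots,1)$ and $e=z_0/\|z_0\|_2^2$. If $p<\infty$, then $\|z\|_2\le\|z_0\|_2$ gives $\|z-z_0\|_2^2\le2\|z_0\|_2^2(1-e\cdot z)$. If $p=\infty$, then $1-e\cdot z=\|z-z_0\|_1/n$.

*The distribution $\mathbb P^\star$.* Complete $z_0$ to a basis with unit vectors in $\ker e$, and write $\zeta$ for coordinates in this basis. Draw $a$ uniformly from $\{\zeta\in[0,1/n]^n\}$. Draw $y$ with log-odds $h_\star(a)=e\cdot a/2$, and set $x=a+y\alpha z_0$. Since $m_h(x,y)\le yh(a)$ and the log-odds minimize the expected logloss,
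$$R_{\mathbb P^\star}(h)\ge R_\star:=\mathbb E_{\mathbb P^\star}L(yh_\star(a))\qquad\text{for all }h\in\mathcal H.\tag{9}$$

*Perturbations.* From here on, $t$ is a free parameter below a small constant. Pack the support of $a$ with $k\asymp1/v(t)$ disjoint coordinate boxes. Each has side $t$ along $z_0$ and side $\omega(t)$ in the other directions. Let $\psi_i$ be the function $\sin(2\pi\zeta_1)\prod_{l\ge2}\sin(\pi\zeta_l)$, rescaled from the unit cube to box $i$ and set to zero outside it.

For $\sigma\in\{\pm1\}^k$, put $\psi_\sigma=\sum_i\sigma_i\psi_i$. Define $\mathbb P_\sigma$ by adding $\psi_\sigma(a)/4$ to $\Pr[y=+1\mid a]$.

Each $\psi_i$ has mean zero along segments of length $t$ parallel to $z_0$. So any $f$ that is $O(1)$-Lipschitz in $x$ satisfies
$$\mathbb E_{\mathbb P_\sigma}f-\mathbb E_{\mathbb P^\star}f=\sum_i\sigma_i\Delta_i(f),\qquad|\Delta_i(f)|\lesssim t/k,\tag{10}$$
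where $\Delta_i(f)=\frac14\mathbb E\big[\psi_i(a)\big(f(a+\alpha z_0,+1)-f(a-\alpha z_0,-1)\big)\big]$.

**Lemma 4.** *There are a constant $c_0>0$ and classifiers $h_\sigma\in\mathcal H$ with the following properties.*

*(i) For each $h\in\mathcal H$ there are numbers $D_i(h)$, independent of $\sigma$, such that $|D_i(h)|\lesssim t/k$ and*
$$R_{\mathbb P_\sigma}(h)-R_{\mathbb P_\sigma}(h_\sigma)\ge c_0t+\sum_i\sigma_iD_i(h).$$

*(ii) If $k\ge CN^2$, the uniform mixture of the laws $\mathbb P_\sigma^{\otimes N}$ is within total variation $0.01$ of $(\mathbb P^\star)^{\otimes N}$.*

*Proof.* (i) Let $\tilde h=h_\star+\beta t\psi_\sigma$ for a small constant $\beta$, and let $h_\sigma$ be its clipping to $[-1,1]$. We have
$$|\psi_\sigma(a+d)-\psi_\sigma(a)|\lesssim|e\cdot d|/t+\|d\|/\omega(t),$$
so $h_\sigma\in\mathcal H$.

A point of the attack ball around $x$ has the form $a+yd$ with $\|d-\alpha z_0\|\le\alpha$. Put $\ell=\|d\|/\omega(t)$. By (8) and $\omega(t)^r\ge t\alpha^{r-1}$, we have $e\cdot d\gtrsim t\ell^r$. (If $\alpha=0$, then $d=0$.) For small $\beta$, it follows that
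$$y\tilde h(a+yd)-y\tilde h(a)\ge c't\ell^r-C\beta t\ell\ge-C\beta^2t,$$
where we used $\ell^r\ge\min\{\ell,\ell^2\}$. Thus $m_{h_\sigma}(x,y)\ge y\tilde h(a)-C\beta^2t$.

Next, use $L''\le1/4$, the optimality of the log-odds, and $L(s)-L(-s)=-s$. These give
$$R_{\mathbb P_\sigma}(h_\sigma)\le R_\star+C\beta^2t-\tfrac14\beta t\,\mathbb E[\psi_\sigma^2]-\tfrac14\sum_i\sigma_i\mathbb E[\psi_ih_\star].$$
Here $\mathbb E[\psi_\sigma^2]\gtrsim1$ and $|\mathbb E[\psi_ih_\star]|\lesssim t/k$. Fix $\beta$ small, and combine this with (9) and with (10) for $f=L(m_h)$.

(ii) Under $\mathbb P^\star$, the likelihood ratios of $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ have inner product $1+\sum_i\sigma_i\sigma_i'\rho_i$, with $0\le\rho_i\lesssim1/k$. The $\chi^2$-divergence of the mixture is therefore at most
$$\mathbb E_{\sigma,\sigma'}\exp\Big(N\sum_i\sigma_i\sigma_i'\rho_i\Big)-1\le\exp(CN^2/k)-1.\qquad\square$$

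### B.7 Proofs of Proposition 1(ii) and Theorem 2

Fix $\widehat{\mathbb P}=\mathbb P^\star$, draw $\sigma$ uniformly, and let $\mathbb P^0=\mathbb P_\sigma$. Condition on the data, on the procedure's randomness, and on the signs of the at most $N$ boxes that the real sample visits. The other signs remain independent and uniform. Hence
$$\mathbb E\Big|\sum_i\sigma_iD_i(\hat h)\Big|\lesssim t\,\frac{N+\sqrt k}{k}.$$
If $k\ge CN$, then Lemma 4(i) and Markov's inequality give $\mathcal E_{\mathbb P_\sigma}(\hat h)\ge c_0t/2$ with probability at least $0.99$. Validity then implies
$$\Pr[U\ge c_0t/2]\ge0.99-\eta.\tag{11}$$

Taking $t=c'\tau(N)$ with $c'$ small makes $k\ge CN$, which proves Proposition 1(ii).

Taking $t=c'\tau(N^2)$ makes $k\ge CN^2$. Lemma 4(ii) transfers (11) to $\mathbb P^0=\mathbb P^\star$ at a loss of $0.01$, which proves Theorem 2. □

### B.8 Proof of Theorem 3

*The radii.* Repeat the construction of B.6 with boxes whose sides all equal $t'=c'N^{-2/n}$. Call the resulting functions $\psi'_\sigma$ and the distributions $\mathbb P'_\sigma$. For small $c'$ there are at least $CN^2$ boxes, so the proof of Lemma 4(ii) applies unchanged.

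The $O(1)$-Lipschitz function $(x,y)\mapsto yt'\psi'_\sigma(x-y\alpha z_0)$ shows that $\mathrm W(\mathbb P'_\sigma,\mathbb P^\star)\ge c_1t'$ for a constant $c_1>0$. Coverage of each $\mathbb P'_\sigma$ therefore forces $\hat\varepsilon\ge c_1t'$ with probability at least $0.99-\eta$ under $\mathbb P^\star$.

Coverage of $\mathbb P^\star$ gives $\varepsilon\ge D:=\mathrm W(\mathbb P^\star,\mathbb P_N)$ with probability at least $1-\eta$. We always have $D\gtrsim N^{-1/n}$. Indeed, the features have bounded density, so $N$ balls whose radius is a small multiple of $N^{-1/n}$ carry at most half the mass.

By Proposition 1(i), $Z:=\sup_h|R_{\mathbb P_N}(h)-R_{\mathbb P^\star}(h)|\lesssim N^{-1/\gamma}$ with probability at least $0.99$. The three events hold together with probability at least $0.48$, and we work on their intersection.

*Distributions in both balls.* Return to the plate perturbations $\mathbb P_\sigma$, with $t$ a small constant multiple of $t'$. By (10) and Kantorovich duality, $\mathrm W(\mathbb P_\sigma,\mathbb P^\star)\le\delta:=c_1t'/2$. Put
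$$\lambda=\frac{\delta}{D+\delta},\qquad\mathbb Q_\sigma=(1-\lambda)\mathbb P_\sigma+\lambda\mathbb P_N.$$
Convexity of $\mathrm W$ gives
$$\mathrm W(\mathbb Q_\sigma,\mathbb P_N)\le(1-\lambda)(D+\delta)=D\le\varepsilon,\qquad\mathrm W(\mathbb Q_\sigma,\mathbb P^\star)\le\delta+\lambda D\le2\delta\le\hat\varepsilon.$$
So every $\mathbb Q_\sigma$ belongs to $\mathfrak A_{\rm W}$.

*Their excess risk.* Given $h$, choose $\sigma$ with $\sum_i\sigma_iD_i(h)\ge0$. Lemma 4(i) gives $R_{\mathbb P_\sigma}(h)-R_{\mathbb P_\sigma}(h_\sigma)\ge c_0t$. By (10), this also implies $R_{\mathbb P_N}(h)-R_{\mathbb P_N}(h_\sigma)\ge-Ct-2Z$. Hence
$$\mathcal E_{\mathbb Q_\sigma}(h)\ge(1-\lambda)c_0t-\lambda(Ct+2Z).$$
Here $\lambda\lesssim tN^{1/n}\to0$. Also $\lambda Z\lesssim tN^{1/n-1/\gamma}=o(t)$, because $\gamma<n$ for $1<p<\infty$. For large $N$, the right-hand side is at least $c_0t/2\asymp N^{-2/n}$. □
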